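# RELATIVE-ERROR SUBSAMPLING FOR PENALIZED SPLINE SINGLE INDEX MODELS ON ARBITRARY DATA

Claude

*Autonomous unpublished manuscript*

A PREPRINT

**ABSTRACT**

Existing guarantees for subsampling in single index models are local and asymptotic, or carry an additive error that grows with the signal. We construct a repeated scoring algorithm whose guarantee is global and holds for every data set. With $p$ index parameters and $d$ spline basis functions, it makes $O(\log n)$ passes over the $n$ observations and draws $O(\varepsilon^{-1}(p+d)\log(2d)\log^3 n)$ of them. With high probability, it returns a predictor whose full data mean squared residual is at most $1+\varepsilon$ times the global minimum of the full data penalized objective. The same holds for any regression model, with its pseudo-dimension in place of $(p+d)\log(2d)$. The subsample least squares problems are assumed to be solved globally, and the predictor combines several subsample fits. In the unpenalized case, we prove that the order $(p+d)/\varepsilon$ is necessary for adaptive schemes that see the responses only through their draws and a few further bits. We also prove that no algorithm with few passes and little memory can always return a single fit instead. The scoring step takes time exponential in $p+d$, so we give a second algorithm that uses only ordinary weighted fits, at the price of a further factor $1/\varepsilon$, up to logarithms, in draws and passes. For independent bounded errors and nondecreasing links, we obtain a single index with an error bound valid for every design.

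***Keywords*** Big data · Boosting · Coreset · Penalized spline · Pseudo-dimension · Relative error · Single index model · Subsampling

## 1 Introduction

A single index model (SIM) regresses a response on an unknown function of one linear combination of the covariates. Its penalized spline fit (Yu and Ruppert, 2002) solves a nonconvex least squares problem, which is expensive for massive data. Subsampling replaces this problem by much smaller ones. The basic question is how many observations must be drawn, and by what rule, for the result to be about as good as the full data fit. For linear regression with $p$ covariates, order $p/\varepsilon$ observations suffice, on any data set, to come within a factor $1+\varepsilon$ of the least residual sum of squares (Chen and Price, 2019). We show that the same answer holds, up to logarithms, for the SIM and for every model of finite pseudo-dimension, if the data are rescored repeatedly and the fits are combined.

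The statistical literature chooses sampling probabilities through asymptotic variances; see Ma, Mahoney and Yu (2015) and Wang, Zhu and Ma (2018). Smithson, Li and Peng (2024) developed this approach for the penalized spline SIM. Their Scoring Algorithm computes a pilot fit, scores each observation by its residual and gradient, and refits on a subsample of size $r$. Under regularity conditions, with $p+d=o(r^{1/5})$, they show that an asymptotically normal solution exists near the full data estimator. A recent extension to variable selection [28] works in fixed dimension. Such results describe the fit once it is close to its target. This need not happen: in several real data tables of Smithson, *et al.*, the mean squared distance between the subsample and full data indices, both unit vectors, exceeds one.

The algorithmic literature seeks guarantees for arbitrary data. Sensitivity sampling (Langberg and Schulman, 2010; Feldman and Langberg, 2011) needs a number of draws that grows with the total sensitivity, which can equal $n$ for a SIM. Active regression reads only the sampled responses (Gajjar, *et al.*, 2024; Li and Tai, 2025). For an unknown 1-Lipschitz link, In, *et al.* (2026) use $O(p\varepsilon^{-2}\mathrm{polylog}\,n)$ responses to obtain a residual sum of squares at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon\|\mathbf X\beta^*\|^2$, where $\beta^*$ is the optimal unnormalized index. An additive term is unavoidable in that setting (Gajjar, Hegde and Musco, 2023). Like A-optimal subsampling, our scores use all the responses. This allows us to remove the additive term and the Lipschitz condition, and to reduce $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

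Several earlier ideas enter the construction. Reweighting badly fitted points goes back to Clarkson (1995) and to boosting by the median (Kégl, 2003; Hanneke, Kontorovich and Sadigurschi, 2019). In distributed classification, boosting handles noiseless data (Balcan, *et al.*, 2012) and gives constant factor guarantees under noise (Chen, Balcan and Chau, 2016). The bicriteria algorithm of Feldman and Langberg (2011) avoids sensitivity bounds, but lets each observation choose its best fit, which in regression requires its response. Our double fit is a variant of star and midpoint aggregation (Audibert, 2007; Liang, Rakhlin and Sridharan, 2015; Mendelson, 2019). Our gate uses the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007) for sleeping experts (Blum and Mansour, 2007; Tosh and Hsu, 2022). The new steps are a sharp bound on a capped loss for ordinary weighted fits, and a way to learn, as a function of the covariates alone, where such a fit can be trusted.

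## 2 Overview of the Repeated Scoring Approach

Let $(\mathbf x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, be arbitrary data with $n\ge3$. A penalized spline SIM consists of the functions

$$f_\theta(\mathbf x)=\boldsymbol\delta^\top\mathbf B(\beta^\top\mathbf x),\qquad \|\beta\|=1,\quad\beta_1>0, \tag{2.1}$$

where $\mathbf B$ is a vector of $d$ spline basis functions of fixed degree. The parameter $\theta\in\Theta$ comprises $\beta$, $\boldsymbol\delta$ and any free knots.

We identify a function of $\mathbf x$ with its vector of values at the data points, operate on vectors componentwise, and write $\mathrm M(a)=n^{-1}\sum_ia_i$. Let

$$L_n(g)=\mathrm M\big((y-g)^2\big),\qquad Q_n(\theta)=L_n(f_\theta)+\lambda P(\theta),\qquad Q_{\min}=Q_n(\hat\theta), \tag{2.2}$$

where $\hat\theta$ is a global minimizer of $Q_n$.

A *subsample with scores* $c=(c_i)$ consists of $r$ independent draws $i_1,\dots,i_r$ from the distribution $\pi_i=c_i/(n\mathrm M(c))$. Put

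$$\mathrm M^*(a)=\frac1r\sum_{j=1}^r\frac{a_{i_j}}{n\pi_{i_j}},\qquad Q_n^*(\theta)=\mathrm M^*\big((y-f_\theta)^2\big)+\lambda P(\theta). \tag{2.3}$$

A *weighted fit* is a function $f_\theta$ whose parameter minimizes $Q_n^*$. This is the weighted subsampling estimator of Smithson, *et al.* (2024). The form (2.1) is not needed for our main results, which use only the following assumptions.

**A1** The family $\{f_\theta:\theta\in\Theta\}$ has pseudo-dimension at most $D$, where $D\ge1$. That is, on no $D+1$ pairs $(\mathbf x_j,t_j)$ do the indicators $\mathbf 1[f_\theta(\mathbf x_j)>t_j]$ realize all patterns.

**A2** $\lambda\ge0$ and $P\ge0$. The minima of $Q_n$ and of the subsample objectives are attained, and each weighted fit is a global minimizer.

For (2.1), A1 holds with $D=O((p+d)\log(2d))$, however the knots are chosen (Lemma 1). Throughout, $\alpha\in(0,1/2]$ is a failure probability and

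$$\Lambda=D\log n+\log(1/\alpha),\qquad J=\lceil\log_2n\rceil .$$

The letters $C$ and $c_0$ denote large and small positive absolute constants, which may change from line to line. We have not tried to optimize them, and we report no numerical study.

**Example 1** *(The obstacle)* Let $p=2$ and $\lambda=0$, and suppose that the basis contains $(u-\kappa)_+^3$ with $\kappa>0$. Space the $\mathbf x_i$ equally on the open right half of a circle of radius slightly above $\kappa$. For each $i$, the choice $\beta=\mathbf x_i/\|\mathbf x_i\|$ gives a model function that is nonzero at $\mathbf x_i$ only.

If $y=0$, each observation therefore carries the entire loss of some $\theta$. No weighted proper subset approximates $Q_n$ uniformly in relative error. If instead a single response is nonzero, then $Q_{\min}=0$, and any relative-error procedure must find that response. All leverage scores are $O(1/n)$ and give no help.

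Thus a subsample fit can be arbitrarily wrong at points it has not seen. We show that it is nevertheless nearly optimal for a loss that is *capped* at the sampling scores. We then construct a rough pilot, together with a scale that says how far from the pilot a fit may be trusted at each $\mathbf x$. Beyond that scale, the final predictor falls back on the pilot.

Section 3 gives the algorithms and their guarantees, and Section 4 the lower bounds. Section 5 treats estimation of the mean function and the index. All proofs are in Section 6.

## 3 The Subsampling Predictor and Its Relative Error

In this section, we construct the predictor and bound its full data loss.

### 3.1 The Pilot and the Double Fit

**Algorithm 1** *(The pilot)* Start with $w_i=1$ for all $i$. Let $T$ be the smallest odd integer not less than $60\log_2(8n/\alpha)$. For $t=1,\dots,T$:

1. Draw a subsample with scores $w$ and compute the weighted fit $f_t$.
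2. Make 15 further draws with the same scores. Let $\tau_t$ be the largest value of $(y_i-f_t(\mathbf x_i))^2/w_i$ among them.
3. Double $w_i$ for every $i$ at which this ratio exceeds $\tau_t$.

Return the pointwise median $g_0$ of $f_1,\dots,f_T$.

Write $z=y-g_0$. If $z=0$, we stop and return $g_0$. Otherwise let $v$ be the power of two with $L_n(g_0)\le v<2L_n(g_0)$. In particular, $z_i^2\le nv$ for all $i$.

**Algorithm 2** *(The double fit)* The input is a vector of positive scores $c$ and an integer $k$.

1. Draw a subsample with scores $c$ and compute the weighted fit $F_1$.
2. On the same subsample, compute the weighted fit $F_2$ for the working responses $(4y-F_1)/3$ and the penalty parameter $4\lambda/3$.
3. Perform Steps 1–2 independently $k$ times. Keep the pair with the smallest value of $\mathrm M(\min(\ell,c))$, where

$$\ell=\Big(y-\frac{F_1+F_2}2\Big)^2+\frac{(F_1-F_2)^2}{16}. \tag{3.1}$$

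For a pair of model functions and a level $a>0$, define

$$h=\frac{F_1+F_2}2-g_0,\qquad H=\max_{j=1,2}|F_j-g_0|,\qquad R_a=\{\mathbf x:H^2(\mathbf x)>40a\}. \tag{3.2}$$

Let $\mathcal R_a$ be the family of all the sets $R_a$ as the pair ranges over the model.

### 3.2 The Repeated Scoring Algorithm

The next routine decides where the level $a$ should be raised. It raises the level on sets of $\mathcal R_a$ on which the pilot residuals are large on average.

**Algorithm 3** *(The gate)* The input is a level $a>0$ and a function $S$ of $\mathbf x$ with values in $(0,1]$.

1. Draw a subsample with scores $S(z^2+a)$. Let $\mathcal R'$ consist of $\mathbb R^p$ and one member of $\mathcal R_a$ for each possible intersection with this subsample. Set $w_0=1$, and $w_R=1/|\mathcal R'|$ for $R\in\mathcal R'$.
2. Draw a second subsample $i_1,\dots,i_r$ with the same scores. For $t=1,\dots,r$, use the current weights to define
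$$\phi_t(\mathbf x)=\frac{\sum_{R\ni\mathbf x}w_R}{w_0+\sum_{R\ni\mathbf x}w_R}.$$
With $i=i_t$ and $b_i=(z_i^2-a)/(z_i^2+a)$, multiply $w_0$ by $1-b_i\phi_t(\mathbf x_i)/4$. Multiply each $w_R$ with $R\ni\mathbf x_i$ by $1+b_i(1-\phi_t(\mathbf x_i))/4$.
3. Return $\phi=r^{-1}\sum_t\phi_t$.

**Algorithm 4** *(Repeated scoring)*

1. Run Algorithm 1. Put $a_j=2^jv$ for $j=0,\dots,J$, and $S_0\equiv1$.
2. For $j=0,\dots,J-1$, run Algorithm 3 on $(a_j,S_j)$ and set $S_{j+1}=S_j\phi$. Put $\omega_j=S_j-S_{j+1}$ for $j<J$, $\omega_J=S_J$, and $A=\sum_j\omega_ja_j$.
3. Run Algorithm 2 with scores $2z^2+80A$ and $k=\lceil20\log(4/\alpha)\rceil$.
4. Return
$$\hat g=g_0+h\sum_{j=0}^J\omega_j\mathbf 1[H^2\le40a_j]. \tag{3.3}$$

The $\omega_j(\mathbf x)$ are nonnegative and sum to one. Hence $\hat g(\mathbf x)$ lies between the pilot and the average of the last two fits, and it depends on $\mathbf x$ alone. Every score is computed from the observation being scored and from what earlier passes have stored, so each subsample is drawn in one pass.

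**Theorem 1** *(Relative error) Assume A1–A2 and $C\Lambda\le r\le n$. Algorithm 4 makes $O(\log(n/\alpha))$ passes and draws $O(\log(n/\alpha))$ subsamples of size at most $r$. For every data set, with probability at least $1-\alpha$,*

$$L_n(\hat g)\le\Big(1+C\,\frac{\Lambda\log n}{r}\Big)Q_{\min}. \tag{3.4}$$

**Remark 1** Take $\alpha=1/n$ and $\varepsilon\le1$. The factor $1+\varepsilon$ is reached with $r$ of order $\varepsilon^{-1}D\log^2n$; if this exceeds $n$, one simply fits the full data. The total number of draws is $O(\varepsilon^{-1}D\log^3n)$. No eigenvalue, moment, smoothness or identifiability condition is involved, and the model need not be correct. When $Q_{\min}=0$, all $n$ responses are reproduced exactly.

**Remark 2** The number of parameters may be proportional to $r$, up to logarithms. This does not contradict the $r^{1/5}$ condition of Smithson, *et al.* (2024), which concerns asymptotic normality of one fit. Also, (3.4) bounds the unpenalized loss of $\hat g$, since $\hat g$ is not a member of the model.

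**Remark 3** The final sampling distribution is proportional to $z_i^2+40A(\mathbf x_i)$. It is a squared pilot residual plus a function of the covariates that plays the part of a leverage score.

### 3.3 A Version Using Only Weighted Fits

The family $\mathcal R'$ may have $r^{O(D)}$ members, so Algorithm 3 takes time exponential in $D$. The following replacement only computes weighted fits and evaluates them.

**Algorithm 5** *(Doubling)* Fix $\eta\in[1/n,1]$. Run Algorithm 1, set $A\equiv v$, and repeat:

1. Run Algorithm 2 with scores $2z^2+80A$ and $k=\lceil60\log(2n/\alpha)\rceil$. Let $V=\{\mathbf x:H^2(\mathbf x)>40A(\mathbf x)\}$.
2. If $\mathrm M((z^2-2A)\mathbf 1_V)\le\eta v$, stop and return $\hat g=g_0+h\mathbf 1_{V^c}$. Otherwise double $A$ on $V$.

**Theorem 2** *Assume A1–A2 and $C\Lambda\le r\le n$. Algorithm 5 stops after at most $1+J/\eta$ repetitions. For every data set, with probability at least $1-\alpha$,*

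$$L_n(\hat g)\le\Big(1+C\eta+C\,\frac{\Lambda\log n}{r}\Big)Q_{\min}.$$

With $\alpha=1/n$, the factor $1+\varepsilon$ thus costs $O(\varepsilon^{-1}\log n)$ passes and $O(\varepsilon^{-1}\log^2n)$ weighted fits. Each fit uses $O(\varepsilon^{-1}D\log^2n)$ points. We do not know whether weighted fits alone can attain the total number of draws in Theorem 1.

## 4 The Lower Bounds

In this section, we take $\lambda=0$ and show that neither the number of draws nor the use of several fits can be substantially improved.

### 4.1 The Number of Draws

**Definition 1** A *scoring scheme* knows all the covariates. Before each draw, it chooses scores $a(i,y)\ge0$ on the basis of its earlier draws. It then receives $(i,y_i)$, where $i$ has probability proportional to $a(i,y_i)$. It may also be told, at any stages, a total of $\nu$ bits computed from the full data. It returns an arbitrary function $g$ of $\mathbf x$.

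Say that the model *interpolates $q$ points* if there are $q$ points at which it attains every vector of values in $[-1,1]^q$. The SIM with a truncated power basis and fixed distinct knots interpolates $q=\max(p-1,d)$ points. To see this, use a linear link at the last $p-1$ coordinate vectors, or use $\beta=(1,0,\dots,0)^\top$ at $d$ points where spline interpolation is unisolvent.

**Theorem 3** *Suppose that the model interpolates $q$ points. Let $0<\varepsilon\le1/64$, and let $n\ge6q/\varepsilon$ be a multiple of $q$. There is a design with the following property. For every scoring scheme making at most $c_0q/\varepsilon$ draws, there are responses $y_i=\pm1$ with $Q_{\min}\ge1/2$ for which*

$$\mathrm P\big(L_n(g)\le(1+\varepsilon)Q_{\min}\big)\le2^{\nu+2}e^{-c_0q}.$$

**Remark 4** For $\lambda=0$, a weighted fit does not depend on the normalizing constant of the scores. Algorithm 4 is then a scoring scheme whose only extra information is $v$ and the number of the repetition kept by Algorithm 2. For fixed $\alpha$, these take a bounded number of values on the data of Theorem 3 whenever the pilot succeeds. Hence, for large $p+d$, the number of draws in Theorem 1 is optimal up to logarithmic factors. We make no such claim for the number of passes.

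### 4.2 One Fit Is Not Enough

The next result adapts to the SIM the separation of proper from improper learning in Kane, *et al.* (2019).

**Theorem 4** *Let $p=2$, and let the link range over the cubic splines with simple knots $-2,-1,0,1,2$. Consider a randomized algorithm that makes $k$ sequential passes over the data with $s$ bits of memory. Suppose that, whenever $Q_{\min}=0$, it returns with probability at least $2/3$ a single $\theta$ with $L_n(f_\theta)=0$. Then $ks\ge c_0n$ for all large $n$ of the form $128N+2$.*

Thus a single SIM cannot be guaranteed any finite approximation factor when $ks=o(n)$. On the same data, the median of $O(\log n)$ fits, each on $O(\log n)$ points, is exact with high probability.

## 5 The Mean Function and the Index

In this section, we let the responses be random and keep the design fixed and arbitrary. The model, $P$ and $\lambda$ do not depend on the responses.

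**A3** For some $\theta_0\in\Theta$, the errors $e_i=y_i-f_{\theta_0}(\mathbf x_i)$ are independent, with means $\mu_i$, and $|e_i|\le\sigma$ for a known $\sigma$.

The mean function is $f_0=f_{\theta_0}+\mu$, so $\mu$ is the spline approximation error. Put

$$\rho=\sigma^2\Lambda/r+\lambda P(\theta_0)+\mathrm M(\mu^2).$$

**Algorithm 6** Fix $0<\kappa\le1/8$, let $T=\lceil2\kappa^{-1}\log_2n\rceil$, and start with $w_i=1$. For $t=1,\dots,T$:

1. Draw a subsample with scores $c=16\sigma^2(1+w/\mathrm M(w))$ and compute the weighted fit $f_t$.
2. Double $w_i$ wherever $|y_i-f_t(\mathbf x_i)|>\sqrt{c_i}+\sigma$.

Let $l(\mathbf x)$ and $u(\mathbf x)$ be the $(\lfloor2\kappa T\rfloor+1)$th smallest and largest of the values $f_t(\mathbf x)$. For a SIM, let $\beta_t$ be the fitted indices. By the centerpoint theorem (Rado, 1946), their convex hull contains a point $\bar\beta$ such that every closed half-space containing $\bar\beta$ contains at least $T/(p+1)$ of the $\beta_t$. Its first coordinate is positive. Define the nondecreasing step function

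$$\hat m(s)=\max\{l(\mathbf x_j):\bar\beta^\top\mathbf x_j\le s\},$$

extended as a constant to the left of the smallest index value.

**Theorem 5** *Assume A1–A3, $r\le n$ and $\rho\le c_0\kappa\sigma^2$. Each of the following holds with probability at least $1-\alpha$.*

*(i) For $\kappa=1/8$, a pointwise median $g$ of the $f_t$ satisfies $\mathrm M((g-f_0)^2)\le C\rho$.*

*(ii) Suppose that the model is a SIM all of whose links are nondecreasing, and $\kappa=1/(8(p+1))$. Then*

$$\frac1n\sum_{i=1}^n\big(\hat m(\bar\beta^\top\mathbf x_i)-f_0(\mathbf x_i)\big)^2\le Cp\rho .$$

Part (i) gives the parametric order $\sigma^2D/r$, up to logarithms, from $O(\log n)$ ordinary weighted fits. Part (ii) shows that under monotonicity the fits can be merged into one index. Neither bound depends on the design or on the size of the signal, except through the penalty and the approximation error.

## 6 Proofs

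Write $[a]_K=\max(-K,\min(a,K))$. All nets are in the maximum norm.

**Lemma 1** *Under A1, the following hold.*

*(i) For any $m$ pairs $(\mathbf x_j,t_j)$, the vector $(\mathrm{sign}(f_\theta(\mathbf x_j)-t_j))_j$ takes at most $(2m+1)^D$ values.*

*(ii) For $g\in\mathbb R^n$, $s\in(0,\infty)^n$ and $K\le23$, the vectors $[(f_\theta-g)/s]_K$ have a $1/n$-net with at most $n^{CD}$ elements.*

*Moreover, the model (2.1) satisfies A1 with $D=O((p+d)\log(2d))$.*

**Proof.** Sauer's (1972) lemma bounds the number of patterns of $\mathbf 1[f_\theta(\mathbf x_j)>t_j]$ on $m$ pairs by $(m+1)^D$. Choose one function for each sign vector. For small $\tau>0$, these finitely many functions are distinguished by the $2m$ thresholds $t_j$ and $t_j-\tau$. This proves (i). For (ii), apply (i) to the thresholds $g_i+s_ij/n$, $|j|\le23n$, and keep one function for each sign vector.

Goldberg and Jerrum (1995) show that a family of sets with $W$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree at most $k$, has VC dimension at most $2W\log_2(8eks)$. In (2.1), treat $\beta$, the $O(d)$ knots and the coefficients of all polynomial pieces as free parameters. Then the event $f_\theta(\mathbf x)>t$ has such a description, with $W=O(p+d)$, $s=O(d)$ and $k$ bounded. □

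**Lemma 2** *Let $\mathcal X\subset[-100,100]^n$ have a $K/n$-net with at most $n^{KD}$ elements, and let $0<\gamma\le1/100$. Draw a subsample of size $r\le n$ with positive scores $c$. With probability at least $1-e^{-u}$, every $X\in\mathcal X$ satisfies*

$$\mathrm M\big(c(X-\gamma X^2)\big)\le\mathrm M^*(cX)+C_{K,\gamma}\,\mathrm M(c)\,\frac{D\log n+u}{r}.$$

**Proof.** Since $e^{-a}\le1-a+a^2$ for $|a|\le1$, we have $\mathrm E_\pi e^{-\gamma X}\le\exp(-\gamma\mathrm E_\pi(X-\gamma X^2))$. By Markov's inequality, for fixed $X$,

$$\mathrm E_\pi(X-\gamma X^2)\le\frac1r\sum_jX_{i_j}+\frac{t}{\gamma r}$$

except with probability $e^{-t}$. Take $t=KD\log n+u$ and a union bound over the net. Passing from the net to $\mathcal X$ costs at most $4K/n\le4K/r$. Multiplication by $\mathrm M(c)$ gives the claim. □

**Lemma 3** *(The pilot) If $r\ge C\Lambda$, then $L_n(g_0)\le CQ_{\min}$ with probability at least $1-\alpha/4$.*

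**Proof.** Let $\pi_t$ be the sampling distribution in round $t$, let $\varrho_{t,i}=(y_i-f_t(\mathbf x_i))^2/(n\pi_{t,i})$, and let $V_t$ be the set of doubled indices.

A sixteenth independent draw strictly exceeds the previous 15 with probability at most $1/16$. Hence the conditional expectation of $\pi_t(V_t)$, given the earlier rounds, is at most $1/16$. Round $t$ multiplies $\sum_iw_i$ by $1+\pi_t(V_t)$. By Markov's inequality, the final sum is at most $8n(17/16)^T/\alpha$, except with probability $\alpha/8$. In that case, each $i$ belongs to at most

$$T\log_2(17/16)+\log_2(8n/\alpha)\le T/8$$

of the sets $V_t$.

Put $K=10^6$. Call round $t$ *good* if $\varrho_{t,i}\le KQ_{\min}$ for all $i\notin V_t$. Condition on the earlier rounds. Since $\mathrm EQ_n^*(\hat\theta)=Q_{\min}$, with probability at least $0.99$ the subsample average of $\varrho_t$ is at most $Q_n^*(\hat\theta)\le100Q_{\min}$. Then at most a fraction $10^{-4}$ of the subsample has $\varrho_{t,i}>KQ_{\min}$.

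By Lemma 1(i), there are at most $(4n+1)^D$ sets of the form $\{i:(y_i-f_\theta(\mathbf x_i))^2>KQ_{\min}n\pi_{t,i}\}$. By Hoeffding's inequality, with probability at least $0.99$, the $\pi_t$-mass of each exceeds its subsample frequency by at most $10^{-4}$. If both events occur, the 15 further draws all have $\varrho_{t,i}\le KQ_{\min}$, except with probability $0.003$, and the round is then good. So a round fails to be good with conditional probability less than $1/32$. By the Azuma–Hoeffding inequality, at most $T/8$ rounds fail, except with probability $\exp(-2T(3/32)^2)\le\alpha/8$.

Fix $i$. Since $g_0$ is the median, at least $T/2$ rounds have $|y_i-f_t(\mathbf x_i)|\ge|z_i|$. At least $T/4$ of these are good and have $i\notin V_t$. Therefore

$$z_i^2\le\frac4T\sum_{t=1}^TKQ_{\min}\,n\pi_{t,i}.$$

Averaging over $i$ gives $L_n(g_0)\le4KQ_{\min}$. □

**Lemma 4** *(The capped loss) For any positive scores $c$ and $r\le n$, with probability at least $1-e^{-k/20}$, the pair returned by Algorithm 2 satisfies*

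$$\mathrm M(\min(\ell,c))\le Q_{\min}+C\,\mathrm M(c)\,\frac{D\log n}{r}. \tag{6.1}$$

**Proof.** It suffices to show that one repetition satisfies (6.1) with probability at least $1/20$. Put

$$e=y-f_{\hat\theta},\qquad u_j=y-F_j,\qquad \bar u=\frac{u_1+u_2}2,\qquad \tilde u=\frac{u_1-u_2}2,$$

so that $\ell=\bar u^2+\tilde u^2/4$.

*The basic inequality.* Completing the square shows that $F_2$ minimizes $Q_n^*(\theta)-\frac14\mathrm M^*((f_\theta-F_1)^2)$. Comparing each fit with $\hat\theta$, and using $P\ge0$, we get

$$\mathrm M^*(u_1^2)\le\mathrm M^*(e^2)+\lambda P(\hat\theta),$$

$$\mathrm M^*(u_2^2-\tilde u^2)\le\mathrm M^*\big(e^2-\tfrac14(u_1-e)^2\big)+\lambda P(\hat\theta).$$

The average of these two inequalities is

$$\mathrm M^*(\Psi)\le\lambda P(\hat\theta),\qquad\text{where}\quad \Psi=\ell+\zeta-e^2,\quad \zeta=\frac{\tilde u^2}4+\frac{(u_1-e)^2}8. \tag{6.2}$$

By the Cauchy–Schwarz inequality, $(\bar u-e)^2=(u_1-e-\tilde u)^2\le12\zeta$. The triangle inequality in the plane then gives

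$$(\sqrt\ell-|e|)^2\le(\bar u-e)^2+\tilde u^2/4\le13\zeta. \tag{6.3}$$

Hence $e^2\le14(\ell+\zeta)$, that is, $\Psi\ge-\frac{13}{14}e^2$.

*Large residuals.* Let $\mathcal B=\{i:e_i^2>100c_i\}$, which does not depend on the subsample. By Markov's inequality, $\frac{13}{14}\mathrm M^*(e^2\mathbf 1_{\mathcal B})\le0.99\,\mathrm M(e^2\mathbf 1_{\mathcal B})$ with probability at least $0.06$. On this event,

$$\mathrm M\big((\min(\ell,c)-e^2)\mathbf 1_{\mathcal B}\big)\le-0.99\,\mathrm M(e^2\mathbf 1_{\mathcal B})\le\mathrm M^*(\Psi\mathbf 1_{\mathcal B}). \tag{6.4}$$

*The remaining points.* Put $X=\min(\Psi/c,2)\mathbf 1_{\mathcal B^c}$, which takes values in $[-100,2]$. We claim that, with $\gamma=10^{-4}$,

$$c(X-\gamma X^2)\ge\min(\ell,c)-e^2\qquad\text{on }\mathcal B^c. \tag{6.5}$$

If $\Psi>2c$, the left side is at least $c$, and (6.5) holds. Otherwise $\ell+\zeta\le102c$, and (6.3) gives

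$$|\Psi|\le\big|\sqrt\ell-|e|\big|\,(\sqrt\ell+|e|)+\zeta\le100\sqrt{c\zeta}.$$

Thus $c(X-\gamma X^2)\ge\Psi-\zeta=\ell-e^2$, which proves (6.5).

Next, $\max_j|u_j|=|\bar u|+|\tilde u|\le\sqrt{5\ell}$. So on $\mathcal B^c$ we have $X=2$ as soon as $\max_j|u_j|\ge23\sqrt c$. Consequently $X_i$ is a function of the $i$th entries of $[u_1/\sqrt c]_{23}$ and $[u_2/\sqrt c]_{23}$, and it is Lipschitz with an absolute constant. By Lemma 1(ii), Lemma 2 applies to the vectors $X$ generated by all pairs of model functions. Since $cX\le\Psi$ on $\mathcal B^c$, with probability at least $0.99$,

$$\mathrm M\big((\min(\ell,c)-e^2)\mathbf 1_{\mathcal B^c}\big)\le\mathrm M^*(\Psi\mathbf 1_{\mathcal B^c})+C\,\mathrm M(c)D\log n/r. \tag{6.6}$$

Both (6.4) and (6.6) hold with probability at least $0.05$. Adding them and using (6.2) gives (6.1), because $\mathrm M(e^2)+\lambda P(\hat\theta)=Q_{\min}$. □

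**Lemma 5** *(Falling back on the pilot) For any pair and any $a>0$, at every data point,*

$$\big(z-h\mathbf 1[H^2\le40a]\big)^2\le\min(\ell,\,2z^2+80a)+2(z^2-2a)\mathbf 1[H^2>40a]. \tag{6.7}$$

**Proof.** Put $\tilde h=(F_1-F_2)/2$. Then $H=|h|+|\tilde h|$, and $\ell$ is the squared distance between the points $(z,0)$ and $(h,\tilde h/2)$. The squared norm of the second point lies between $H^2/5$ and $H^2$. Hence

$$H^2/10-z^2\le\ell\le2z^2+2H^2 .$$

If $H^2\le40a$, the minimum in (6.7) equals $\ell\ge(z-h)^2$. Otherwise the minimum is at least $4a-z^2$, so the right side of (6.7) is at least $z^2$. □

**Lemma 6** *(The gate) Let $r\le n$ and $m=\mathrm M(S(z^2+a))$. With probability at least $1-\alpha/(4J)$, the output of Algorithm 3 satisfies*

$$\mathrm M\big(S\phi\,(a-2z^2)\big)\le Cm\Lambda/r, \tag{6.8}$$

$$\sup_{R\in\mathcal R_a}\mathrm M\big(S(1-\phi)(z^2-2a)\mathbf 1_R\big)\le Cm\Lambda/r. \tag{6.9}$$

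**Proof.** By Lemma 1(i), $\mathcal R_a$ has at most $(4n+1)^{2D}$ distinct intersections with the data, and $\log(2|\mathcal R'|)\le C\Lambda$. A fixed set of $\pi$-mass above $u/r$ is missed by the first subsample with probability at most $e^{-u}$. Take a union bound over the symmetric differences of pairs of sets. Except with probability $\alpha/(8J)$, every $R\in\mathcal R_a$ then has some $R'\in\mathcal R'$ with $\pi(R\triangle R')\le C\Lambda/r$. Replacing $R$ by $R'$ changes the mean in (6.9) by at most $2m\,\pi(R\triangle R')$. So it suffices to prove (6.9) on $\mathcal R'$, conditionally on the first subsample.

The weights stay positive. Their total stays equal to 2, because

$$(1-\phi_t(\mathbf x))\sum_{R\ni\mathbf x}w_R=\phi_t(\mathbf x)\,w_0 .$$

Fix $R\in\mathcal R'$, and put $\psi_t=(1-\phi_t)\mathbf 1_R$ and $\xi_t=b_{i_t}\psi_t(\mathbf x_{i_t})/4$. Step $t$ multiplies $w_R$ by $1+\xi_t$, so

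$$\prod_t(1+\xi_t)\le2|\mathcal R'|. \tag{6.10}$$

For $|b|\le1$ and $0\le\psi\le1$, we have $(1+b\psi/4)^{-1}\le1-\frac14\psi(b-\frac13)$. Also,

$$b_i-\frac13=\frac23\cdot\frac{z_i^2-2a}{z_i^2+a},\qquad \pi_i=\frac{S(\mathbf x_i)(z_i^2+a)}{nm}.$$

Writing $\mathrm E_t$ for expectation given the draws before $i_t$, we obtain

$$\mathrm E_t(1+\xi_t)^{-1}\le\exp\Big(-\frac1{6m}\mathrm M\big(S\psi_t(z^2-2a)\big)\Big).$$

The product $\prod_t\{(1+\xi_t)^{-1}/\mathrm E_t(1+\xi_t)^{-1}\}$ has mean one, so it is at most $e^u$ except with probability $e^{-u}$. With (6.10), this yields

$$\sum_{t=1}^r\mathrm M\big(S\psi_t(z^2-2a)\big)\le6m\big(u+\log(2|\mathcal R'|)\big).$$

Divide by $r$, take $u=C\Lambda$, and use a union bound over $\mathcal R'$. This proves (6.9).

The same argument for $w_0$ replaces $(b,\psi_t)$ by $(-b,\phi_t)$. It interchanges $z^2$ and $a$, and proves (6.8). □

**Proof of Theorem 1.** The counts of passes and subsamples follow from the description of the algorithm. We apply Lemma 3, Lemma 6 at each of the $J$ levels, and Lemma 4, each conditionally on the earlier draws. All their conclusions hold with probability at least $1-\alpha$. In particular, $v\le CQ_{\min}$.

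Put $N_j=a_j\mathrm M(S_j)$, so that $N_0=v$. At level $j$, the quantity $m$ of Lemma 6 is at most $v+N_j$. Since $a_{j+1}=2a_j$, (6.8) gives

$$N_{j+1}\le4v+2C(v+N_j)\Lambda/r\le4v+(v+N_j)/2$$

once $r/\Lambda$ exceeds an absolute constant. By induction, $N_j\le9v$ for all $j$. As $\omega_j\le S_j$, the final scores $c=2z^2+80A$ satisfy $\mathrm M(c)\le CJv$.

Consider the final pair. By (3.3), convexity of the square, and (6.7),

$$(y-\hat g)^2\le\sum_j\omega_j\min(\ell,\,2z^2+80a_j)+2\sum_j\omega_j(z^2-2a_j)\mathbf 1_{R_{a_j}}.$$

The first sum is at most $\min(\ell,c)$, by concavity of the minimum. Its mean is therefore at most $Q_{\min}+CJv\Lambda/r$, by Lemma 4.

In the second sum, each term with $j<J$ has mean at most $Cv\Lambda/r$ by (6.9). That bound is uniform over $\mathcal R_{a_j}$, so it applies to the final pair. The term $j=J$ is nonpositive, since $a_J\ge nv\ge z_i^2$. Altogether,

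$$L_n(\hat g)\le Q_{\min}+CJv\Lambda/r ,$$

and (3.4) follows from $v\le CQ_{\min}$. □

**Proof of Theorem 2.** Let $A_t$ and $V_t$ be the values in repetition $t$. If the algorithm does not stop there, then

$$\eta v+\mathrm M(A_t\mathbf 1_{V_t})<\mathrm M\big((z^2-A_t)\mathbf 1_{V_t}\big)\le\mathrm M\big(z^2\mathbf 1_{V_t}\mathbf 1[A_t<z^2]\big).$$

Since $A_1=v$ and $z_i^2\le nv$, each observation contributes to the right side in at most $J$ repetitions. Also, $A_{t+1}-A_t=A_t\mathbf 1_{V_t}$. Summing over $t$ repetitions without a stop gives

$$t\eta v+\mathrm M(A_{t+1})-v\le Jv .$$

Thus there are at most $1+J/\eta\le n^2$ repetitions, and $\mathrm M(A_t)\le(J+1)v$ throughout.

By Lemmas 3 and 4 and a union bound, with probability at least $1-\alpha$ we have $v\le CQ_{\min}$, and (6.1) holds in every repetition. In the last repetition, apply (6.7) with $a=A(\mathbf x_i)$ and use the stopping rule. This gives $L_n(\hat g)\le Q_{\min}+CJv\Lambda/r+2\eta v$. □

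**Proof of Theorem 3.** A scheme can guess its $\nu$ extra bits, which lowers its success probability by at most a factor $2^\nu$. So let $\nu=0$. A run in which all scores vanish counts as a failure.

Repeat each of the $q$ interpolation points $n/q$ times. Put $\gamma=4\sqrt\varepsilon\le1/2$, and choose $\tau$ uniformly in $\{-1,1\}^q$. Given $\tau$, let the responses be independent signs, with mean $\gamma\tau_j$ at the $j$th point. Let $\bar y_j$ be their average there and $g_j$ the predicted value. Then

$$Q_{\min}=1-\frac1q\sum_j\bar y_j^2,\qquad L_n(g)-Q_{\min}=\frac1q\sum_j(g_j-\bar y_j)^2 .$$

Let $\mathcal T$ be the event $q^{-1}\sum_j(\bar y_j-\gamma\tau_j)^2\le\varepsilon$. By Chebyshev's identity for the variance, the left side has mean at most $q/n\le\varepsilon/6$, so $\mathrm P(\mathcal T)\ge1/2$ by Markov's inequality. On $\mathcal T$ we have $Q_{\min}\ge1-25\varepsilon\ge1/2$. Success on $\mathcal T$ implies $q^{-1}\sum_j(g_j-\gamma\tau_j)^2\le4\varepsilon=\gamma^2/4$. It therefore implies the event $\mathcal E_\tau$ that $\mathrm{sign}(g_j)=\tau_j$ for at least $3q/4$ values of $j$.

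We simulate each draw by rejection. Propose $(i,y)\in\{1,\dots,n\}\times\{-1,1\}$ with probability proportional to $a(i,y)$, read $y_i$, and accept if $y_i=y$. Whenever $y_i$ has not been read before, the conditional probability of acceptance is at least $1/4$.

Put $N=\lfloor q/(256\varepsilon)\rfloor$. If the scheme makes no draw, it reads nothing. Otherwise, for small $c_0$, we have $N\ge q/(512\varepsilon)$ and the scheme makes at most $N/8$ draws. By Chernoff's bound, the simulation reads more than $N$ distinct responses with probability at most $e^{-N/32}\le e^{-q/256}$. Stop it, and count a failure, just before this would happen.

Let $\mathrm P_0$ be the law of the stopped simulation when the responses are fair signs. Its likelihood ratio under $\tau$, relative to $\mathrm P_0$, has second moment at most $(1+\gamma^2)^N\le e^{q/16}$. By Hoeffding's inequality, the average over $\tau$ of $\mathrm P_0(\mathcal E_\tau)$ is at most $e^{-q/8}$. By the Cauchy–Schwarz inequality, the average of $\mathrm P_\tau(\mathcal E_\tau)$ is at most $e^{q/32}e^{-q/16}=e^{-q/32}$.

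Hence success and $\mathcal T$ occur together with probability at most $2e^{-c_0q}$. Some data set arising in $\mathcal T$ has success probability at most $4e^{-c_0q}$. □

**Proof of Theorem 4.** Cut the circle of radius $2N$ about the origin into $2N$ arcs of length $2\pi$, starting at angle zero. Place $64N$ equally spaced points on the circle, 32 on each arc. Let $K_1,\dots,K_N$ be the blocks of points on antipodal pairs of arcs. We use two facts.

(a) *If $f_\theta(0)=1$, then $f_\theta$ is nonzero at a point of some block.* The circle contains an arc of length at least 1 on which $\beta^\top\mathbf x$ increases from 0 to 1. This arc contains at least four of the points. The link is a cubic polynomial on $[0,1]$, so if it vanished at all four projections, it would vanish at 0.

(b) *For each $j$, some $f_\theta$ has $f_\theta(0)=1$ and vanishes on every block except $K_j$.* Take $\beta$ orthogonal to the midpoints of the $j$th pair of arcs, with $\beta_1>0$. Take the cubic B-spline supported on $[-2,2]$, scaled to equal 1 at 0. On the circle, $|\beta^\top\mathbf x|<2$ only at arc distance less than $2N\arcsin(1/N)\le\pi$ from these midpoints.

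Let two players hold sets $U,U'\subset\{1,\dots,N\}$. Each lists, with response 0, the points of the blocks whose numbers are not in that player's set. Each then pads the list to length $64N+1$ with copies of the observation $(\mathbf x,y)=(0,1)$. They run the algorithm on the joined list, exchanging at most $2ks$ bits.

If $U\cap U'\ne\emptyset$, then $Q_{\min}=0$ by (b). With probability at least $2/3$, the output then has zero loss. By (a), it is nonzero on some block $K_j$, and this forces $j\in U\cap U'$. The players check such a $j$ with $O(\log N)$ further bits, and declare an intersection only if the check succeeds.

This decides whether $U$ and $U'$ are disjoint, with error at most $1/3$. Any such protocol needs $\Omega(N)$ bits (Kalyanasundaram and Schnitger, 1992). Hence $ks\ge c_0n$. □

**Proof of Theorem 5.** For a model function $f$, write $\Delta=f-f_{\theta_0}$ and $\Delta'=[\Delta]_{4\sigma}$. By Hoeffding's lemma, for fixed $f$, the variable

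$$\exp\Big\{\frac1{16\sigma^2}\sum_i\big(2(e_i-\mu_i)\Delta_i'-\Delta_i'^2/8\big)\Big\}$$

has mean at most one. Use a union bound over the net of Lemma 1(ii), and the inequality $2\mu\Delta'\le\Delta'^2/16+16\mu^2$. With probability at least $1-\alpha/2$, every $f$ then satisfies

$$\mathrm M(2e\Delta')\le\tfrac3{16}\mathrm M(\Delta'^2)+C\rho. \tag{6.11}$$

Condition on responses for which this holds.

Consider one round. Its scores satisfy $c\ge16\sigma^2$ and $\mathrm M(c)=32\sigma^2$. For the fit of this round, put $\tilde\Delta=[\Delta]_{\sqrt c}$ and $\psi=\tilde\Delta^2-2e\tilde\Delta$. Since $|e|\le\sqrt c/4$, we have

$$\psi\le\Delta^2-2e\Delta,\qquad \psi^2/c\le\tfrac94\tilde\Delta^2 .$$

Comparing the fit with $\theta_0$ gives $\mathrm M^*(\psi)\le\lambda P(\theta_0)$. Apply Lemma 2 to the vectors $X=\psi/c$ generated by all model functions, with $\gamma=1/100$. Except with probability $\alpha/(2T)$,

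$$\mathrm M\big(\tfrac34\tilde\Delta^2-2e\tilde\Delta\big)\le C\rho .$$

Here $\log T\le C\Lambda$, because the assumption on $\rho$ implies $1/\kappa\le n$. Now $2e\tilde\Delta\le2e\Delta'+\tilde\Delta^2/2$ and $|\Delta'|\le|\tilde\Delta|$. Together with (6.11), this gives

$$\mathrm M(\tilde\Delta^2)\le C\rho. \tag{6.12}$$

With probability at least $1-\alpha$ overall, (6.12) holds in every round.

Let $V_t$ be the doubled set in round $t$. On $V_t$ we have $|\Delta|>\sqrt c$. So $V_t$ carries at most a fraction

$$\mathrm M(c\mathbf 1_{V_t})/(16\sigma^2)\le C\rho/\sigma^2\le\kappa/4$$

of the total weight. Hence each $i$ lies in at most $\log_2n+T\log_2(1+\kappa/4)\le\kappa T$ of the sets $V_t$. Off $V_t$, we have $|\Delta|\le\sqrt c+2\sigma$, so $\Delta^2\le\frac94\tilde\Delta^2$.

Let $E_i=\max(|l-f_{\theta_0}|,|u-f_{\theta_0}|)(\mathbf x_i)$. More than $2\kappa T$ rounds have $|\Delta_i|\ge E_i$, and more than $\kappa T$ of these have $i\notin V_t$. Summing (6.12) over the rounds gives $\mathrm M(E^2)\le C\rho/\kappa$. Consequently,

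$$\mathrm M\big((g-f_0)^2\big)\le C\rho/\kappa\qquad\text{whenever }l\le g\le u\text{ at the data points}. \tag{6.13}$$

A median lies between $l$ and $u$, which proves (i).

For (ii), suppose that $u(\mathbf x_i)<l(\mathbf x_j)$. Then $f_t(\mathbf x_i)<f_t(\mathbf x_j)$ in all but at most $4\kappa T<T/(p+1)$ rounds. In those rounds, monotonicity gives $\beta_t^\top(\mathbf x_j-\mathbf x_i)>0$. The half-space $\{\beta:\beta^\top(\mathbf x_j-\mathbf x_i)\le0\}$ thus contains fewer than $T/(p+1)$ of the $\beta_t$, so it excludes $\bar\beta$.

It follows that $\bar\beta^\top\mathbf x_j\le\bar\beta^\top\mathbf x_i$ implies $l(\mathbf x_j)\le u(\mathbf x_i)$. Therefore $l(\mathbf x_i)\le\hat m(\bar\beta^\top\mathbf x_i)\le u(\mathbf x_i)$ for all $i$, and (6.13) completes the proof. □
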